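# A SHORT PROOF OF THE EQUIVALENCE THEOREM IN CONSTRAINED PORTFOLIO OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

> We give a short proof of the theorem of Cvitanić and Karatzas (1992) on optimal consumption and investment in a Brownian market, with portfolio proportions confined to a closed convex set. Under the standing assumptions of that paper, four conditions on an auxiliary unconstrained market are equivalent, and produce an optimal policy. Conversely, under its two growth conditions on marginal utility, every optimal policy that meets its integrability requirement arises in this way. Both directions follow from the same two elementary lemmas. The first linearizes an optimality condition. The second changes a control wherever this raises a certain drift, and stops when a ratio has doubled. No change of measure, dynamic programming or optional decomposition is used.

*Key words and phrases.* Portfolio constraints, convex duality, utility maximization, martingale representation.

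**1. Introduction and summary.** This paper concerns an investor who maximizes expected utility from consumption and terminal wealth, and whose portfolio proportions must stay in a closed convex set $K$. Cvitanić and Karatzas (1992), cited below as CK, attach to this problem a family of unconstrained markets $\mathscr M_\nu$. Their central result, Theorem 10.1, gives four equivalent conditions under which the optimal policy of one such market solves the constrained problem. It also has a converse, which requires an integrability condition on the optimal policy and two growth conditions on marginal utility. We prove the whole theorem, converse included, under the standing assumptions of CK. Their existence theory (Sections 12 and 13) is not treated here.

The proof in CK contains five separate perturbation arguments. Two act on the dual control, and three, in Appendix A, act on consumption and portfolio. They involve differentiation of stochastic exponentials in a parameter, a change of measure, and two sequences of stopping times that control five quantities each. Karatzas and Shreve (1998), Theorem 6.4.1 and Appendix C, take the same general route. Li and Zheng (2016) treat terminal wealth alone, with bounded coefficients and second-moment assumptions; they too differentiate along perturbed controls, separately for the primal and the dual problem. Another route passes through superhedging duality or optional decomposition, which are substantial theorems themselves; see Cvitanić and Karatzas (1993), Föllmer and Kramkov (1997) and Cvitanić (2001).

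Our approach treats the primal and dual problems by one argument. We first mix *outcomes*, rather than controls, so that optimality becomes a linear inequality by Fatou's lemma (Lemma 4.1). We then test that inequality with a single competitor, of finite size (Lemma 4.2). This competitor switches to a rival control exactly where the switch raises the drift of deflated wealth. It stops switching if deflated wealth reaches twice its original level, and this bound supplies all the integrability that is needed. Switching the dual control produces the constrained portfolio. Switching the primal control produces the auxiliary market, and identifies the optimal consumption at the same time.

Several ingredients are borrowed. The auxiliary markets, the replication argument of Section 3 and the candidate multiplier of Section 7 are those of CK. Linearization along convex combinations is standard; compare Duffie and Skiadas (1994) and Kramkov and Schachermayer (1999). The mixing of state-price densities in the step (D) $\Rightarrow$ (E) appears in Cuoco and Cvitanić (1998) and Cvitanić (2001). Testing a drift on the set where it has the wrong sign is a classical device of martingale control theory; see Davis and Varaiya (1973) and, in finance, Karatzas and Kardaras (2007) and Horst, Hu, Imkeller, Réveillac and Zhang (2011). Our descriptions of the 1998 monograph and of the sources for the mixing argument are from memory. What we contribute is Lemma 4.2, with its use on both sides of the duality, and the resulting short proof of the converse.

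The paper is organized as follows. Sections 2 and 3 set up the model, and Section 4 proves the two lemmas. Section 5 deduces a hedging theorem. Section 6 states the equivalence theorem and proves its direct part, and Section 7 proves the converse. Beyond basic Itô calculus and martingale theory, we use only the Brownian martingale representation theorem and the separation theorem in $\mathbb R^d$.

**2. The model.** Let $W$ be a standard Brownian motion in $\mathbb R^d$ on $[0,T]$, with augmented filtration $\{\mathscr F_t\}$. All processes, and all subsets of $[0,T]\times\Omega$, are progressively measurable. We write $\mathscr L^q$ for the processes whose paths are a.s. in $L^q[0,T]$, and $^*$ for transposition.

The market $\mathscr M$ has a bond with interest rate $r$, and $d$ stocks with appreciation rates $b$ and volatility matrix $\sigma$. With $\theta=\sigma^{-1}(b-r\mathbf 1)$, we assume that

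$$r\text{ is bounded below},\qquad \sigma,\ \sigma^{-1}\text{ are bounded},\qquad E\int_0^T(r+\|\theta\|^2)\,dt<\infty. \tag{2.1}$$

These are conditions (2.3)–(2.7) and Remark 2.1 of CK. Put $W_0=W+\int_0^\cdot\theta\,dt$ and $\theta_\nu=\theta+\sigma^{-1}\nu$.

A *positive Itô process* is a solution of $dZ=Z(a\,dt+\zeta^*dW)$ with $Z(0)>0$, $a\in\mathscr L^1$ and $\zeta\in\mathscr L^2$. Products and quotients of such processes are of the same kind. By (2.1), every positive Itô process can be written in either of the forms

$$dX=X[(r-\beta)\,dt+\pi^*\sigma\,dW_0], \tag{2.2}$$

$$dY=-Y[(r+\rho)\,dt+\theta_\nu^*\,dW], \tag{2.3}$$

with $\beta,\rho\in\mathscr L^1$ and $\pi,\nu\in\mathscr L^2$. We call $(\beta,\pi)$ the *coefficients* of $X$, and $(\rho,\nu)$ those of $Y$. The product rule gives

$$d(XY)=XY\big[-(\beta+\rho+\pi^*\nu)\,dt+(\sigma^*\pi-\theta_\nu)^*dW\big]. \tag{2.4}$$

To handle consumption and terminal wealth together, we write

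$$\langle f\rangle=E\Big[\int_0^Tf(t)\,dt+f(T)\Big],$$

and call any nonnegative process a *plan*. Relations between plans hold almost everywhere for the measure defined by $\langle\cdot\rangle$, so they include an almost sure statement at time $T$. Relations between coefficients hold $dt\otimes dP$-a.e.

Every martingale of $\{\mathscr F_t\}$ has a continuous version $M(0)+\int_0^\cdot\varphi^*dW$, with $M(0)$ constant and $\varphi\in\mathscr L^2$ [Karatzas and Shreve (1988), Section 3.4]. Also, a continuous nonnegative supermartingale remains at zero once it gets there. Hence, if $f$ is a plan with $f(T)>0$ and $\langle f\rangle<\infty$, then

$$G(t)=E\Big[\int_t^Tf(s)\,ds+f(T)\,\Big|\,\mathscr F_t\Big] \tag{2.5}$$

is a positive Itô process. Indeed, $M=G+\int_0^\cdot f\,dt$ is a martingale, and for some $\psi\in\mathscr L^2$,

$$dG=G[-(f/G)\,dt+\psi^*dW],\qquad G(0)=\langle f\rangle,\qquad G(T)=f(T). \tag{2.6}$$

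**3. The constrained problem and the auxiliary markets.** Fix an initial capital $x>0$ and a nonempty closed convex set $K\subset\mathbb R^d$. Put

$$\delta(v)=\sup_{p\in K}(-p^*v),\qquad \tilde K=\{\delta<\infty\},\qquad g(p,v)=\delta(v)+p^*v.$$

The function $\delta$ is lower semicontinuous, convex and subadditive, with $\delta(0)=0$. It satisfies $\delta(v)\ge-\|p\|\|v\|$ for any $p\in K$. By separation, the complement of $K$ is the union of the open sets $\{p:g(p,v)<0\}$, $v\in\tilde K$. Countably many of them cover it, so there is a countable set $\tilde K_0\subset\tilde K$ with

$$p\in K\iff g(p,v)\ge0\ \text{ for all }v\in\tilde K_0. \tag{3.1}$$

Let $\mathscr D$ be the class of processes $\nu$ with

$$E\int_0^T\big(\|\nu\|^2+|\delta(\nu)|\big)\,dt<\infty.$$

It contains the constants in $\tilde K$. It is closed under sums, and under combinations $(1-w)\lambda+w\nu$ in which $w$ is a $[0,1]$-valued process. Whenever $\nu\in\mathscr L^2$ and $\delta(\nu)\in\mathscr L^1$, let $H_\nu$ be the solution of (2.3) with $\rho=\delta(\nu)$ and $H_\nu(0)=1$.

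For $\nu\in\mathscr D$, the market $\mathscr M_\nu$ has interest rate $r+\delta(\nu)$, appreciation rates $b+\nu+\delta(\nu)\mathbf 1$ and volatility $\sigma$. Thus $\mathscr M_0=\mathscr M$. A *policy* consists of a portfolio $\pi\in\mathscr L^2$ and a consumption rate $0\le c\in\mathscr L^1$. Its wealth in $\mathscr M_\nu$ solves

$$dX=[rX-c+Xg(\pi,\nu)]\,dt+X\pi^*\sigma\,dW_0,\qquad X(0)=x. \tag{3.2}$$

If $X\ge0$, we say that the policy *finances* in $\mathscr M_\nu$ the plan $C$ given by $C(t)=c(t)$ for $t<T$ and $C(T)=X(T)$. A plan is *feasible* if it is financed in $\mathscr M$ with a $K$-valued portfolio.

A *utility function* is a strictly increasing, strictly concave $C^1$ function on $(0,\infty)$ whose derivative decreases from $\infty$ to $0$. Let $U_1$ be continuous on $[0,T]\times(0,\infty)$, and let $U_2$ and each $U_1(t,\cdot)$ be utility functions. Put $U(t,\cdot)=U_1(t,\cdot)$ for $t<T$, and $U(T,\cdot)=U_2$. We suppress $t$, and use the conventions $U(0)=U(0+)$, $U'(0)=\infty$ and $0\cdot\infty=0$. With $I=(U')^{-1}$ and $\tilde U(y)=\sup_{z>0}[U(z)-yz]$, we have

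$$U(z)\le\tilde U(y)+yz,\qquad\text{with equality at }z=I(y). \tag{3.3}$$

Moreover, $-\tilde U$ is itself a utility function, with derivative $I$.

Let $\mathscr A'_\nu(x)$ be the set of policies that finance in $\mathscr M_\nu$ a plan $C$ with $\langle U(C)^-\rangle<\infty$. Let $\mathscr A'(x)$ consist of the policies in $\mathscr A'_0(x)$ with $K$-valued portfolio. The suprema of $\langle U(C)\rangle$ over these two sets are denoted by $V_\nu(x)$ and $V(x)$, respectively. Finally, put

$$\mathscr X_\nu(y)=\langle H_\nu I(yH_\nu)\rangle,\qquad \mathscr D'=\{\nu\in\mathscr D:\ \mathscr X_\nu(y)<\infty\text{ for all }y>0\}.$$

3.1 ASSUMPTION. (i) $\mathscr A'(x)\ne\varnothing$. (ii) $V_0(z)<\infty$ for all $z>0$. (iii) $0\in\mathscr D'$.

Parts (ii) and (iii) are Assumptions 6.2 and 7.1 of CK. Part (i) follows from their condition (4.4), that $\delta$ be bounded below. By homogeneity, that condition forces $\delta\ge0$, so $0\in K$. The policy with $\pi=0$ and a small constant consumption rate then belongs to $\mathscr A'(x)$.

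3.2 LEMMA. *Let $\nu\in\mathscr D$, and let $C$ be a plan.*

(i) *If $C$ is financed in $\mathscr M_\nu$, or is feasible, then $\langle H_\nu C\rangle\le x$.*

(ii) *If $C(T)>0$ and $\langle H_\nu C\rangle=x$, then $C$ is financed in $\mathscr M_\nu$, with wealth $X=G/H_\nu$, where $G$ is given by (2.5) with $f=H_\nu C$.*

PROOF. (i) Formula (2.4) also holds for a wealth process that may vanish, with $\beta X$ read as $c-Xg(\pi,\nu)$ in $\mathscr M_\nu$ and as $c$ in $\mathscr M$. So the nonnegative process $H_\nu X+\int_0^\cdot H_\nu c\,dt$ has drift $0$ in the first case, and $-H_\nu Xg(\pi,\nu)\le0$ in the second. In both cases it is a supermartingale.

(ii) Let $(\beta,\pi)$ be the coefficients of $X=G/H_\nu$. Comparing the drifts in (2.4) and (2.6), we find $\beta X=C-Xg(\pi,\nu)$. Thus (2.2) becomes (3.2) with $c=C$. Also $X(0)=x$ and $X(T)=C(T)$. □

For $y>0$ and $\nu\in\mathscr D$, put $\tilde J(y;\nu)=\langle\tilde U(yH_\nu)\rangle$. Applying (3.3) and Lemma 3.2(i) to the plan of any policy in $\mathscr A'(x)$ shows that $\langle\tilde U(yH_\nu)^-\rangle<\infty$, so $\tilde J$ is well defined. The same two facts give

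$$\max\{V(x),V_\nu(x)\}\le\tilde J(y;\nu)+xy. \tag{3.4}$$

For $\lambda\in\mathscr D'$, the function $\mathscr X_\lambda$ decreases continuously and strictly from $\infty$ to $0$. Let $y=\mathscr Y_\lambda(x)$ solve $\mathscr X_\lambda(y)=x$, and put

$$C_\lambda=I(yH_\lambda).$$

By Lemma 3.2(ii), this plan is financed in $\mathscr M_\lambda$. We denote its consumption rate by $c_\lambda$ and its wealth by $X_\lambda$. Since $U(C_\lambda)=\tilde U(yH_\lambda)+yH_\lambda C_\lambda$, we have $\langle U(C_\lambda)^-\rangle<\infty$, and (3.4) yields

$$V(x)\le V_\lambda(x)=\langle U(C_\lambda)\rangle=\tilde J(y;\lambda)+xy. \tag{3.5}$$

The equalities here hold for any initial capital. Taking $\lambda=0$ and capital $\mathscr X_0(y)$, we obtain from Assumption 3.1(ii) and (iii) that

$$\tilde J(y;0)<\infty\qquad\text{for all }y>0. \tag{3.6}$$

**4. Linearization and switching.** The first lemma turns optimality into a linear inequality. The second turns a linear inequality into a pointwise one.

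4.1 LEMMA. *Let $\phi$ be $U$ or $-\tilde U$. Let $Q_0,Q_1$ be plans with $\langle|\phi(Q_0)|\rangle<\infty$ and $\langle Q_0\phi'(Q_0/2)\rangle<\infty$. For $0<\varepsilon\le\frac12$, put $Q_\varepsilon=(1-\varepsilon)Q_0+\varepsilon Q_1$. Then $\langle\phi(Q_\varepsilon)^-\rangle<\infty$. If, moreover, $\langle\phi(Q_\varepsilon)\rangle\le\langle\phi(Q_0)\rangle$ for all such $\varepsilon$, then*

$$\langle\phi'(Q_0)Q_1\rangle\le\langle\phi'(Q_0)Q_0\rangle.$$

PROOF. By concavity, and because $Q_\varepsilon\ge Q_0/2$,

$$\frac{\phi(Q_\varepsilon)-\phi(Q_0)}{\varepsilon}\ \ge\ \phi'(Q_\varepsilon)(Q_1-Q_0)\ \ge\ -Q_0\phi'(Q_0/2).$$

The right-hand side is integrable, which proves the first claim. As $\varepsilon\downarrow0$, the middle term tends to $\phi'(Q_0)(Q_1-Q_0)$; this limit is $+\infty$ where $Q_0=0<Q_1$. Fatou's lemma gives the second claim. □

4.2 LEMMA. *Let $f$, $G$ and $\psi$ be as in (2.5) and (2.6). Fix $a\in\mathscr L^1$, $\zeta\in\mathscr L^2$ and $k\in[-1,1]$. For each set $A\subset[0,T)\times\Omega$, define $G_A$ and $f_A$ by*

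$$dG_A=G_A\big[(-f/G+a1_A)\,dt+(\psi+\zeta1_A)^*dW\big],\qquad G_A(0)=G(0),$$

$$f_A=(1+k1_A)\,f\,G_A/G.$$

*If $\langle f_A\rangle\le\langle f\rangle$ for every $A$, then $a+kf/G\le0$ a.e.*

PROOF. Put $h=a+kf/G$ and $B=\{h>0,\ t<T\}$. Let $\tau$ be the first time at which $G_B=2G$, with $\tau=T$ if there is none. Take $A=B\cap\{t<\tau\}$.

Up to $\tau$ we have $G_A=G_B$. After $\tau$, the processes $G_A$ and $G$ solve the same linear equation, so their ratio is constant. Hence $G_A\le2G$, and the process $S=G_A+\int_0^\cdot f_A\,dt$ satisfies

$$0\le S\le4M,\qquad dS=1_AhG_A\,dt+G_A(\psi+\zeta1_A)^*dW,$$

where $M=G+\int_0^\cdot f\,dt$ is a martingale.

Localize the stochastic integral and take expectations. The bound by $4M$ makes the stopped values of $S$ uniformly integrable, and the drift is nonnegative, so we may pass to the limit. Since $f_A(T)=G_A(T)$, the result is

$$\langle f_A\rangle=ES(T)=\langle f\rangle+E\int_0^T1_AhG_A\,dt.$$

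By hypothesis the last term vanishes, so $A$ is a null set. Then $G_A=G$, and in particular $G_B(\tau)=G(\tau)$. Therefore $\tau=T$ a.s., and $B$ is null as well. □

**5. Hedging with constrained portfolios.** We first apply Lemma 4.2 to the dual control. This recovers the hedging result of CK, Theorem 9.1.

5.1 THEOREM. *Let $C$ be a plan with $C(T)>0$, and suppose that $\lambda\in\mathscr D$ satisfies*

$$\langle H_\nu C\rangle\le\langle H_\lambda C\rangle=x\qquad\text{for all }\nu\in\mathscr D.$$

*Let $\pi$ and $X$ be the portfolio and wealth that finance $C$ in $\mathscr M_\lambda$, as in Lemma 3.2(ii). Then $\pi\in K$ and $g(\pi,\lambda)=0$ a.e. In particular, the same policy finances $C$ in $\mathscr M$, with the same wealth.*

PROOF. Take $f=H_\lambda C$, so that $G=H_\lambda X$. Fix $\nu\in\mathscr D$, and put $\nu_A=\nu1_A+\lambda1_{A^c}\in\mathscr D$. By (2.4), $H_{\nu_A}X$ is the process $G_A$ of Lemma 4.2 with

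$$a=g(\pi,\lambda)-g(\pi,\nu),\qquad \zeta=\sigma^{-1}(\lambda-\nu).$$

For $k=0$ we have $f_A=H_{\nu_A}C$, so the lemma applies. It gives $g(\pi,\lambda)\le g(\pi,\nu)$ a.e.

Choose $\nu=\lambda+v$ with $v\in\tilde K_0$. By subadditivity, $g(\pi,\lambda)\le g(\pi,\lambda)+g(\pi,v)$, so $g(\pi,v)\ge0$ a.e. Now (3.1) gives $\pi\in K$, and hence $g(\pi,\lambda)\ge0$. The choice $\nu=0$ gives $g(\pi,\lambda)\le0$. The last assertion follows from (3.2). □

**6. Equivalent optimality conditions.** The first condition concerns a policy $(\hat\pi,\hat c)\in\mathscr A'(x)$, with wealth $\hat X$ and plan $\hat C$. The labels are those of CK.

(A) *Optimality.* $\langle U(\hat C)\rangle=V(x)$ and $\langle\hat CU'(\hat C)\rangle<\infty$.

The other four concern a process $\lambda\in\mathscr D'$, with $y=\mathscr Y_\lambda(x)$.

(B) *Financibility.* There is a portfolio $\hat\pi_\lambda$ such that $(\hat\pi_\lambda,c_\lambda)\in\mathscr A'(x)$, $g(\hat\pi_\lambda,\lambda)=0$ a.e., and the wealth of this policy in $\mathscr M$ is $X_\lambda$.

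(C) *Minimality.* $\langle U(C_\lambda)\rangle=V_\lambda(x)\le V_\nu(x)$ for all $\nu\in\mathscr D$.

(D) *Dual optimality.* $\tilde J(y;\lambda)\le\tilde J(y;\nu)$ for all $\nu\in\mathscr D$.

(E) *Parsimony.* $\langle H_\nu C_\lambda\rangle\le x$ for all $\nu\in\mathscr D$.

The converse will use conditions (5.8) and (8.25) of CK, namely:

$$z\mapsto zU'(t,z)\text{ is nondecreasing, for every }t; \tag{6.1}$$

$$\text{for some }\alpha\in(0,1),\ \gamma>1:\qquad U'(t,\gamma z)\le\alpha U'(t,z)\ \text{ for all }t,z. \tag{6.2}$$

6.1 THEOREM (Cvitanić and Karatzas). *Suppose that (2.1) and Assumption 3.1 hold.*

(i) *For $\lambda\in\mathscr D'$, conditions (B), (C), (D) and (E) are equivalent. When they hold, the policy $(\hat\pi_\lambda,c_\lambda)$ satisfies (A).*

(ii) *Suppose also (6.1) and (6.2). If $(\hat\pi,\hat c)$ satisfies (A), then some $\lambda\in\mathscr D'$ satisfies (B)–(E), with $\hat\pi_\lambda=\hat\pi$ and $c_\lambda=\hat c$.*

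PROOF OF (i). (B) $\Leftrightarrow$ (E): One direction is Lemma 3.2(i). The other is Theorem 5.1 with $C=C_\lambda$; recall that $\langle U(C_\lambda)^-\rangle<\infty$.

(B) $\Rightarrow$ (A): Optimality follows from (3.5). Also $\langle C_\lambda U'(C_\lambda)\rangle=y\langle H_\lambda C_\lambda\rangle=xy<\infty$.

(E) $\Rightarrow$ (C): Put $s=x/\langle H_\nu C_\lambda\rangle\ge1$. By Lemma 3.2(ii), the plan $sC_\lambda$ is financed in $\mathscr M_\nu$. Hence $V_\nu(x)\ge\langle U(C_\lambda)\rangle=V_\lambda(x)$.

(C) $\Rightarrow$ (D): By (3.5) and (3.4),

$$\tilde J(y;\lambda)+xy=V_\lambda(x)\le V_\nu(x)\le\tilde J(y;\nu)+xy.$$

(D) $\Rightarrow$ (E): We apply Lemma 4.1 with $\phi=-\tilde U$, $Q_0=yH_\lambda$ and $Q_1=yH_\nu$. Its integrability hypotheses hold because $\tilde J(y;\lambda)\le\tilde J(y;0)<\infty$ and $\mathscr X_\lambda(y/2)<\infty$.

With $w=\varepsilon Q_1/Q_\varepsilon$, the process $Q_\varepsilon$ has the form (2.3) with coefficients $(\rho,\mu)$, where

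$$\mu=(1-w)\lambda+w\nu\in\mathscr D,\qquad \rho=(1-w)\delta(\lambda)+w\delta(\nu)\ge\delta(\mu).$$

Hence $Q_\varepsilon\le yH_\mu$, and (D) gives $\langle\phi(Q_\varepsilon)\rangle\le\langle\phi(yH_\mu)\rangle\le\langle\phi(Q_0)\rangle$. Since $\phi'(Q_0)=C_\lambda$, the lemma yields $\langle H_\nu C_\lambda\rangle\le\langle H_\lambda C_\lambda\rangle=x$. □

**7. The converse.** We now apply the same two lemmas to the primal problem.

PROOF OF THEOREM 6.1(ii). By part (i), it suffices to establish (B).

STEP 1. *Linearization.* Feasible plans form a convex set. Indeed, if $X_0,X_1$ are wealth processes with $K$-valued portfolios $\pi_0,\pi_1$, then $X=(1-\varepsilon)X_0+\varepsilon X_1$ is the wealth for the mixed consumption rate and the portfolio $(1-w)\pi_0+w\pi_1$. Here $w=\varepsilon X_1/X$, with $w=0$ where $X=0$.

The process $U(\hat C)$ is integrable, because $V(x)\le V_0(x)<\infty$. Condition (6.1) gives $\hat CU'(\hat C/2)\le2\hat CU'(\hat C)$. So we may take $\phi=U$, $Q_0=\hat C$ and any feasible $Q_1=C$ in Lemma 4.1. Its first claim shows that each $Q_\varepsilon$ comes from a policy in $\mathscr A'(x)$. Optimality and its second claim then give

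$$\langle U'(\hat C)C\rangle\le\langle U'(\hat C)\hat C\rangle<\infty\qquad\text{for every feasible }C. \tag{7.1}$$

A strictly positive feasible plan exists: take $\beta=1$ and a constant $\pi\in K$ in (2.2). Since $U'(0)=\infty$, (7.1) forces $\hat C>0$, and in particular $\hat X(T)>0$. As $H_0\hat X$ is a nonnegative supermartingale, $\hat X$ is positive throughout. Its coefficients are $(\hat\beta,\hat\pi)$, where $\hat\beta=\hat c/\hat X$.

STEP 2. *Switching.* Take $f=\hat CU'(\hat C)$ in (2.5), and let $(\rho,\lambda)$ be the coefficients of the positive Itô process $Y=G/\hat X$. Comparison of (2.4) with (2.6) gives

$$f/G=\hat\beta+\rho+\hat\pi^*\lambda. \tag{7.2}$$

Fix a $K$-valued portfolio $p$, and $k=\pm1$. Let $X_A$ start from $x$ and have coefficients $((1+k)\hat\beta,p)$ on $A$ and $(\hat\beta,\hat\pi)$ off $A$. Thus on $A$ the investor holds $p$, and doubles or suspends consumption per unit of wealth. The resulting plan

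$$C_A=(1+k1_A)\,\hat C\,X_A/\hat X$$

is feasible. By (2.4), $YX_A$ is the process $G_A$ of Lemma 4.2 with

$$a=-k\hat\beta+(\hat\pi-p)^*\lambda,\qquad\zeta=\sigma^*(p-\hat\pi),$$

and $f_A=U'(\hat C)C_A$. So (7.1) supplies the hypothesis of that lemma. By (7.2), its conclusion reads

$$k(\rho+\hat\pi^*\lambda)+(\hat\pi-p)^*\lambda\le0\qquad\text{a.e.}$$

Take $k=-1$, and let $p$ run through a countable dense subset of $K$. This gives $\delta(\lambda)\le\rho$. Take $k=1$ and $p=\hat\pi$. This gives $\rho\le-\hat\pi^*\lambda\le\delta(\lambda)$. Therefore

$$\rho=\delta(\lambda)=-\hat\pi^*\lambda\qquad\text{a.e.} \tag{7.3}$$

It follows that $Y=yH_\lambda$, with $y=\langle f\rangle/x$. Moreover, (7.2) reduces to $f=\hat\beta G=Y\hat c$, while $f(T)=G(T)=Y(T)\hat X(T)$. Dividing by $\hat C>0$, we obtain

$$U'(\hat C)=yH_\lambda,\qquad\text{and so}\qquad \hat C=I(yH_\lambda),\quad\langle H_\lambda\hat C\rangle=x. \tag{7.4}$$

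STEP 3. *Integrability of $\lambda$.* Put $\xi=\hat X(T)$ and $\kappa=U_2'(1)$. By (6.1), $U_2'(z)\ge\kappa/z$ for $z\ge1$; also $U_2'(z)\ge\kappa$ for $z\le1$. With (7.4), these bounds give

$$-\log H_\lambda(T)\le\log(y/\kappa)+\log^+\xi,\qquad \kappa\log^+\xi\le|U_2(\xi)-U_2(1)|.$$

Thus $-\log H_\lambda(T)$ is bounded above by an integrable random variable. Next, the stochastic exponential

$$N=\exp\Big(-\tfrac12\int_0^T\theta_\lambda^*\,dW-\tfrac18\int_0^T\|\theta_\lambda\|^2dt\Big)$$

has $EN\le1$, and

$$\int_0^T\big(r+\delta(\lambda)+\tfrac14\|\theta_\lambda\|^2\big)\,dt=-\log H_\lambda(T)+2\log N\le-\log H_\lambda(T)+2N. \tag{7.5}$$

Now $r$ is bounded below. For a fixed $p\in K$ and a suitable constant $L$,

$$\delta(\lambda)\ge-p^*\sigma(\theta_\lambda-\theta)\ge-\tfrac18\|\theta_\lambda\|^2-L(1+\|\theta\|).$$

Taking expectations in (7.5), we get first $E\int_0^T\|\theta_\lambda\|^2dt<\infty$, and then $E\int_0^T|\delta(\lambda)|\,dt<\infty$. Since $\lambda=\sigma(\theta_\lambda-\theta)$, this shows that $\lambda\in\mathscr D$.

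Condition (6.2) implies $I(\alpha u)\le\gamma I(u)$ for $u>0$. Hence $\mathscr X_\lambda(\alpha^ny)\le\gamma^n\mathscr X_\lambda(y)=\gamma^nx$ for every $n$. As $\mathscr X_\lambda$ is nonincreasing, $\lambda\in\mathscr D'$.

Finally, (7.4) says that $y=\mathscr Y_\lambda(x)$ and $\hat C=C_\lambda$. Since $f=yH_\lambda C_\lambda$, we also have $\hat X=G/(yH_\lambda)=X_\lambda$. Together with (7.3), this is (B) with $\hat\pi_\lambda=\hat\pi$. □

7.1 REMARK. The continuity condition (4.3) of CK was not used, and their condition (4.4) was replaced by the weaker Assumption 3.1(i). Their additional hypothesis (12.2) for the converse is not needed. Assumption 3.1(iii) entered only in (D) $\Rightarrow$ (E), to exclude the reading $\infty\le\infty$ of (D). It can be dropped if (D) is understood to include $\tilde J(y;\lambda)<\infty$, since (C) implies this finiteness.

7.2 REMARK. The bound on $\sigma$ in (2.1) is how we read the two-sided bounds of CK, Remark 2.1, on which their Appendix A also relies. It cannot simply be omitted from the converse. For $d=1$, $K=\{0\}$, $r=0$, $\theta=1$ and logarithmic utilities, the optimal plan is deterministic. This forces $\lambda=-\sigma$, which belongs to $\mathscr D$ only if $E\int_0^T\sigma^2dt<\infty$.
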